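\documentclass[12pt]{amsart}
\usepackage{amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A short proof of optimal hypercontractivity for $\Z_3$]{A short proof of optimal hypercontractivity for $\Z_3$ and biased Bernoulli random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For $1<p<q<\infty$, Cao, Fan, Han, Qiu and Wang proved that the optimal hypercontractive constant of $\Z_3$ is
\[
r_{p,q}(\Z_3)=\frac{(1+2x)(1-y)}{(1+2y)(1-x)},
\]
where $(x,y)$ is the \emph{unique} solution in $(0,1)^2$ of an explicit system of two equations. We give a short, elementary and self-contained proof of this theorem, uniqueness included.

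The proof rests on one observation: on a two-point space, the logarithmic defect in the hypercontractive inequality has \emph{at most three critical points}. A solution of the system accounts for all three, and this forces the inequality to hold and to be sharp. The argument applies equally to Bernoulli random variables of any bias $\lambda\in(0,1/2)$. As a supplement, we confirm a conjecture of the same authors: on a finite probability space, the optimal $(p,q)$-hypercontractive constant of the operators $r\,\mathrm{Id}+(1-r)\E$ depends on the measure only through its least atom.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Main result}
Equip the cyclic group $\Z_n$, $n\ge2$, with the uniform probability measure, and put $\chi(j)=e^{2\pi ij/n}$. For $0\le r\le1$, the dilation operator $T_r$ is the linear map with
\[
T_r\chi^k=r^{\min\{k,n-k\}}\chi^k,\qquad 0\le k\le n-1.
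\]
For $1<p<q<\infty$, the optimal hypercontractive constant $r_{p,q}(\Z_n)$ is the largest number in $[0,1]$ such that
\[
\|T_rf\|_q\le\|f\|_p\quad\text{whenever } f:\Z_n\to\mathbb{C}\text{ and }0\le r\le r_{p,q}(\Z_n).
\]
Its value is known in the following cases, which together cover every $n$.
\begin{itemize}
\item $n=2$: it equals $\sqrt{(p-1)/(q-1)}$, by the two-point inequality of Bonami, Nelson, Beckner and Gross \cite{Bon,Nel,Bec,Gro}.
\item $n\ge4$: it has the same value; see Yao \cite{Yao} and the references there.
\item $n=3$: it is strictly smaller. When $p=2$ or $q=2$, a closed formula follows from work of Lata{\l}a and Oleszkiewicz \cite{LO,Ole} and of Wolff \cite{Wol}. General exponents were treated by Cao, Fan, Han, Qiu and Wang \cite{CFHQW}.
\end{itemize}

\begin{definition*}[\cite{CFHQW}]
A \emph{nontrivial critical extremizer} is a non-constant function $f$ with $\|T_rf\|_q=\|f\|_p$ for $r=r_{p,q}(\Z_n)$.
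\end{definition*}

Our purpose is to give a short proof of the main theorem of \cite{CFHQW}.

\begin{theorem}[{\cite[Theorem 1.2]{CFHQW}}]\label{thm-main}
For every $1<p<q<\infty$, the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\frac1{1+2x}\Big(\frac{1+2x^p}3\Big)^{1/p}=\frac1{1+2y}\Big(\frac{1+2y^q}3\Big)^{1/q},\\
&\frac{(1-x)(1-x^{p-1})}{1+2x^p}=\frac{(1-y)(1-y^{q-1})}{1+2y^q}
\end{aligned}
\right.
\end{equation}
has exactly one solution $(x,y)\in(0,1)^2$. For this solution,
\[
r_{p,q}(\Z_3)=\frac{(1+2x)(1-y)}{(1+2y)(1-x)},
\]
and $1+\frac{1-x}{1+2x}(\chi+\overline\chi)$ is a nontrivial critical extremizer.
\end{theorem}

The hardest part of the original proof is uniqueness \cite[\S6 and Appendix B]{CFHQW}. It is treated there as an intersection problem for a family of plane curves, and solved by a symmetrization, two blowups and a long series of explicit estimates. We fix $r$ instead, and show that \emph{every} solution of \eqref{sys} certifies a sharp inequality. Uniqueness then follows because there is only one optimal constant. The tools are convexity, Rolle's theorem and one Taylor expansion, and all pairs $(p,q)$ are handled at once.

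\subsection{Biased Bernoulli random variables}
On $\Z_3$ the dilation operator is
\begin{equation}\label{Tr}
T_rf=rf+(1-r)\E f.
\end{equation}
This formula makes sense on any finite probability space $(\Omega,\mu)$, where we always assume that every point has positive mass. Let $\sigma_{p,q}(\mu)$ be the largest $r\in[0,1]$ for which \eqref{Tr} is a contraction from $L^p(\mu)$ to $L^q(\mu)$. For two points of masses $\lambda$ and $1-\lambda$ we write $\sigma_{p,q}(\lambda)$. This is the optimal hypercontractive constant of the $\lambda$-biased Bernoulli random variable. Our proof does not change when the number $2$ in \eqref{sys} is replaced by any $\kappa>1$, so it also gives the next result.

\begin{theorem}\label{thm-biased}
Let $1<p<q<\infty$, $0<\lambda<1/2$ and $\kappa=(1-\lambda)/\lambda$. The system
\begin{equation}\label{sys-kappa}
\left\{
\begin{aligned}
&\frac1{1+\kappa x}\Big(\frac{1+\kappa x^p}{1+\kappa}\Big)^{1/p}=\frac1{1+\kappa y}\Big(\frac{1+\kappa y^q}{1+\kappa}\Big)^{1/q},\\
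&\frac{(1-x)(1-x^{p-1})}{1+\kappa x^p}=\frac{(1-y)(1-y^{q-1})}{1+\kappa y^q}
\end{aligned}
\right.
\end{equation}
has exactly one solution $(x,y)\in(0,1)^2$, and
\[
\sigma_{p,q}(\lambda)=\frac{(1+\kappa x)(1-y)}{(1+\kappa y)(1-x)}.
\]
\end{theorem}

The formula appears in \cite[Theorem 1.6]{CFHQW}, where the proof of uniqueness is left to an unpublished document. One further differentiation proves the conjecture stated at the end of \cite[\S1.2]{CFHQW}.

\begin{theorem}\label{thm-atom}
If the least atom of a finite probability space $(\Omega,\mu)$ has mass $\lambda\in(0,1/2)$, then $\sigma_{p,q}(\mu)=\sigma_{p,q}(\lambda)$ for all $1<p<q<\infty$.
\end{theorem}

The case $p=2$ or $q=2$ is due to Wolff \cite{Wol}, and the case $1/p+1/q=1$ is \cite[Corollary 1.7]{CFHQW}. Theorem~\ref{thm-atom} is not used in the proof of Theorem~\ref{thm-main}.

\subsection{Outline of the proof of Theorem \ref{thm-main}}
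There are three steps. Each is proved in full below, and we indicate here what it owes to earlier work.

\subsubsection{Reduction to a segment}
The norm of $T_r$ is attained at a positive function with at most two values. This leaves only the functions $f_\rho=1+\rho(\chi+\overline\chi)$ with $-1/2\le\rho\le1$. The two-value principle is Wolff's \cite[Theorem 3.1]{Wol}, and has a log-Sobolev precursor in \cite[Appendix]{DS}. Its possible use here is noted in \cite[\S1.4.1]{CFHQW}.

\subsubsection{Existence of a solution}
Solutions of \eqref{sys} correspond to pairs $(r,\rho_0)\in(0,1)^2$ for which the defect function
\[
G_r(\rho)=\log\|f_\rho\|_p-\log\|T_rf_\rho\|_q
\]
and its derivative both vanish at $\rho_0$. Such a pair exists by a third-order expansion at $\rho=0$ and continuity. This step, including the change of variables, is a condensed form of the argument in \cite[\S3.1 and \S4]{CFHQW}.

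\subsubsection{Optimality and uniqueness}
For any such pair, $G_r$ has critical points at $0$, at $\rho_0$, and between them. We show that it cannot have more than three, and deduce that $G_r\ge0$ with equality only at $0$ and $\rho_0$. This determines both $r$ and $\rho_0$.

Stationary points were used to evaluate hypercontractivity parameters by Nair and Wang \cite{NW}. The closest precedent for our count is a lemma of Yu \cite[Lemma 6]{Yu} on the symmetric two-point space. Its proof contains the symmetric case ($a=d$, $b=c$) of equation \eqref{convex-eq} below, and exploits convexity in the same way. What we add is the count for biased measures and its use to show that every solution of the system is optimal.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{S-prelim} contains the counting lemma. Sections~\ref{S-reduction}, \ref{S-system} and~\ref{S-proof} carry out the three steps, and Section~\ref{S-biased} proves Theorems~\ref{thm-biased} and~\ref{thm-atom}. The exponents $1<p<q<\infty$ are fixed throughout.

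\section{Preliminaries}\label{S-prelim}

On a two-point space, $T_r$ acts on the ratio of the two values of a function by a M\"obius map. We need the following fact about such maps in logarithmic coordinates.

\begin{lemma}\label{lem-count}
Let $a,b,c,d>0$ satisfy $\delta:=bc-ad>0$. For $u\in\R$, put
\[
m(u)=\log\frac{a+be^u}{c+de^u},\qquad K(u)=m\big((q-1)m(u)\big)-(p-1)u.
\]
Then $K$ has at most three zeros. If it has three, it changes sign at each of them.
\end{lemma}

\begin{proof}
Write $w=m(u)$. We have
\[
m'(u)=\frac{\delta e^u}{(a+be^u)(c+de^u)}=\frac{(ce^w-a)(b-de^w)}{\delta e^w},
\]
where the second equality follows from $ce^w-a=\delta e^u/(c+de^u)$ and $b-de^w=\delta/(c+de^u)$. Expanding the products gives
\[
\frac{\delta}{m'(u)}=ad+bc+ac\,e^{-u}+bd\,e^{u},\qquad
\delta\,m'(u)=ad+bc-ab\,e^{-w}-cd\,e^{w}.
\]
The equation $K'(u)=0$ says that $(p-1)\delta/m'((q-1)w)=(q-1)\delta\,m'(u)$. By the first identity at the point $(q-1)w$ and the second at $u$, it reads
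\begin{equation}\label{convex-eq}
\begin{split}
(p-1)\big(ac\,e^{-(q-1)w}+bd\,e^{(q-1)w}\big)+(q-1)\big(ab\,e^{-w}+cd\,e^{w}\big)\qquad\\
=(q-p)(ad+bc).
\end{split}
\end{equation}
The left side is strictly convex in $w$, and $u\mapsto w$ is strictly increasing. Hence $K'$ has at most two zeros, and $K$ has at most three by Rolle's theorem. If $K$ has three, the two zeros of $K'$ lie in the two open intervals between them. So $K'\ne0$ at each zero of $K$.
\end{proof}

\section{Parameter reduction: from $\mathbb{C}^3$ to a segment}\label{S-reduction}

\begin{lemma}\label{lem-two}
Let $0<r<1$, and let $T_r$ be the operator \eqref{Tr} on a finite probability space. The ratio $\|T_rf\|_q/\|f\|_p$ attains its maximum over complex $f\neq0$ at a non-negative function. Every non-negative maximizer is strictly positive and takes at most two values.
\end{lemma}

\begin{proof}
The first assertion follows from compactness and $|T_rf|\le T_r|f|$. Let $f\ge0$ be a maximizer. Since $p,q>1$, the ratio is differentiable at $f$ on the space of all real functions, and its gradient vanishes there. As $T_r$ is self-adjoint, this means
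\[
T_r\big[(T_rf)^{q-1}\big]=Cf^{p-1},\qquad C=\|T_rf\|_q^q/\|f\|_p^p.
\]
Put $A=(1-r)\E f>0$ and $B=(1-r)\E[(T_rf)^{q-1}]>0$. Then every value $z$ of $f$ satisfies
\[
r(rz+A)^{q-1}+B=Cz^{p-1}.
\]
Hence $z>0$, and $\log z$ is a zero of
\begin{equation}\label{psi}
\psi(t)=\log\big(r(re^t+A)^{q-1}+B\big)-(p-1)t-\log C.
\end{equation}
The first term is obtained by composing $t\mapsto(q-1)\log(re^t+A)$ and $v\mapsto\log(re^v+B)$, both of which are strictly increasing and strictly convex. So $\psi$ is strictly convex and has at most two zeros.
\end{proof}

\begin{proposition}\label{prop-segment}
Let $0<r<1$. On $\Z_3$, if $\|T_rf\|_q\le\|f\|_p$ holds for all $f=1+\rho(\chi+\overline\chi)$ with $-1/2\le\rho\le1$, then it holds for all $f$.
\end{proposition}

\begin{proof}
Take a positive maximizer $f$ with at most two values. Translations and positive scalar multiples of $f$ are also maximizers, so we may assume $f(1)=f(2)$ and $\E f=1$. Since $\chi+\overline\chi$ takes the values $2,-1,-1$ at $0,1,2$, the function $f$ has the stated form.
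\end{proof}

\section{The equation-system and the defect function}\label{S-system}

Fix $\kappa>1$. Let $X$ take the value $\kappa$ with probability $1/(1+\kappa)$ and the value $-1$ otherwise, so that
\[
\E X=0,\qquad \E X^2=\kappa,\qquad \E X^3=\kappa(\kappa-1).
\]
For Theorem~\ref{thm-main} one needs only $\kappa=2$ and $X=\chi+\overline\chi$; then \eqref{sys-kappa} is \eqref{sys}. The function $f_\rho=1+\rho X$ is non-negative exactly when $-1/\kappa\le\rho\le1$, and $T_rf_\rho=f_{r\rho}$. For these $\rho$, for $s>1$ and for $0\le r\le 1$, define
\[
L_s(\rho)=\log\|f_\rho\|_s,\qquad G_r(\rho)=L_p(\rho)-L_q(r\rho).
\]
Since $\E X=0$, we have $G_r(0)=G_r'(0)=0$.

\subsection{Solutions as double zeros}
The map
\[
\xi(t)=\frac{1-t}{1+\kappa t}
\]
is a decreasing involution of $(-1/\kappa,\infty)$. It maps $(-1/\kappa,1)$ onto $(0,\infty)$, and $(0,1)$ onto itself. For $-1/\kappa<\rho<1$, the number $x=\xi(\rho)$ is the ratio of the two values of $f_\rho$. Using $1+\kappa\rho=(1+\kappa)/(1+\kappa x)$ and $L_s'(\rho)=\E[Xf_\rho^{s-1}]/\E[f_\rho^s]$, we find
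\begin{equation}\label{L-formulas}
\begin{aligned}
e^{L_s(\rho)}&=\frac{1+\kappa}{1+\kappa x}\Big(\frac{1+\kappa x^s}{1+\kappa}\Big)^{1/s},\\
\rho L_s'(\rho)&=\frac{\kappa}{1+\kappa}\cdot\frac{(1-x)(1-x^{s-1})}{1+\kappa x^s}.
\end{aligned}
\end{equation}
In particular, $L_s$ is strictly increasing on $[0,1]$.

\begin{lemma}\label{lem-dictionary}
The substitution
\begin{equation}\label{substitution}
\rho_0=\xi(x)=\frac{1-x}{1+\kappa x},\qquad
r=\frac{\xi(y)}{\xi(x)}=\frac{(1+\kappa x)(1-y)}{(1+\kappa y)(1-x)}
\end{equation}
is a bijection from the solutions $(x,y)\in(0,1)^2$ of \eqref{sys-kappa} onto the solutions of
\begin{equation}\label{double-zero}
G_r(\rho_0)=G_r'(\rho_0)=0,\qquad (r,\rho_0)\in(0,1)^2.
\end{equation}
\end{lemma}

\begin{proof}
The inverse substitution is $x=\xi(\rho_0)$, $y=\xi(r\rho_0)$. By \eqref{L-formulas}, the two equations in \eqref{sys-kappa} are equivalent to $L_p(\rho_0)=L_q(r\rho_0)$ and $\rho_0L_p'(\rho_0)=r\rho_0L_q'(r\rho_0)$. It remains to see that a solution of \eqref{sys-kappa} gives $r<1$. This follows from $L_q(r\rho_0)=L_p(\rho_0)<L_q(\rho_0)$ and the monotonicity of $L_q$.
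\end{proof}

\subsection{Critical points of the defect function}

\begin{proposition}\label{prop-three}
Let $0<r<1$. Then $G_r'$ has at most three zeros in $(-1/\kappa,1)$, and if it has three, it changes sign at each of them. Moreover, $G_r'(\rho)>0$ for all $\rho<1$ close to $1$.
\end{proposition}

\begin{proof}
For $-1/\kappa<\rho<1$, put $x=\xi(\rho)$ and $y=\xi(r\rho)$. Then $y=M(x)$, where
\[
M(x):=\xi(r\xi(x))=\frac{(1-r)+(\kappa+r)x}{(1+\kappa r)+\kappa(1-r)x}.
\]
Thus $m(u)=\log M(e^u)$ has the form required in Lemma~\ref{lem-count}, with $\delta=r(1+\kappa)^2$. Let $K$ be the function defined there.

Put $\alpha=\xi(x^{p-1})$ and $\beta=\xi(y^{q-1})$. Comparing ratios of values shows that $f_\rho^{p-1}$ is a positive multiple of $f_\alpha$. Therefore
\[
L_p'(\rho)=\frac{\E[Xf_\alpha]}{\E[f_\rho f_\alpha]}=\frac{\kappa\alpha}{1+\kappa\rho\alpha},
\qquad\text{and likewise}\qquad
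L_q'(r\rho)=\frac{\kappa\beta}{1+\kappa r\rho\beta},
\]
with positive denominators. It follows that
\[
G_r'(\rho)=L_p'(\rho)-rL_q'(r\rho)=\frac{\kappa(\alpha-r\beta)}{(1+\kappa\rho\alpha)(1+\kappa r\rho\beta)}.
\]
Since $\xi$ is decreasing, $\alpha-r\beta$ has the sign of $\xi(r\beta)-\xi(\alpha)=M(M(x)^{q-1})-x^{p-1}$. Hence
\[
\operatorname{sgn}G_r'(\rho)=\operatorname{sgn}K(\log\xi(\rho)).
\]
The map $\rho\mapsto\log\xi(\rho)$ is a decreasing homeomorphism from $(-1/\kappa,1)$ onto $\R$, so the first assertion follows from Lemma~\ref{lem-count}. The second holds because $m$ is bounded, so that $K(u)\to+\infty$ as $u\to-\infty$.
\end{proof}

\subsection{Existence of a solution}

\begin{proposition}\label{prop-exist}
The system \eqref{double-zero} has a solution.
\end{proposition}

\begin{proof}
The binomial expansion and the moments of $X$ give
\[
L_s(\rho)=\frac{\kappa(s-1)}2\,\rho^2+\frac{\kappa(\kappa-1)(s-1)(s-2)}6\,\rho^3+O(\rho^4).
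\]
So $g(r,\rho)=G_r(\rho)/\rho^2$ extends continuously to $[0,1]^2$, with
\[
g(r,0)=\frac\kappa2\big(p-1-(q-1)r^2\big).
\]
For $r_0=\sqrt{(p-1)/(q-1)}$, the same expansion gives
\[
g(r_0,\rho)=\frac{\kappa(\kappa-1)(p-1)}6\big(p-2-(q-2)r_0\big)\rho+O(\rho^2),
\]
and $p-2-(q-2)r_0=-(1-r_0)\big(1+(q-1)r_0\big)<0$. The continuous function $r\mapsto\min_{0\le\rho\le1}g(r,\rho)$ is therefore negative at $r_0$. It is positive at $0$, so it vanishes at some $r\in(0,r_0)$.

For this $r$ we have $G_r\ge0$ on $[0,1]$, and $g(r,\rho_0)=0$ for some $\rho_0\in[0,1]$. Here $\rho_0\ne0$, since $g(r,0)>0$. Also $\rho_0\ne1$, since $G_r$ is non-negative and, by Proposition~\ref{prop-three}, strictly increasing near $1$. Thus $G_r$ has an interior minimum at $\rho_0$ with value $0$, which gives \eqref{double-zero}.
\end{proof}

\section{Optimality and uniqueness: proof of Theorem \ref{thm-main}}\label{S-proof}

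\begin{proposition}\label{prop-sharp}
Let $\kappa>1$, and let $(r,\rho_0)$ be any solution of \eqref{double-zero}. Then:
\begin{enumerate}
\item $G_r\ge0$ on $[-1/\kappa,1]$, with equality only at $0$ and $\rho_0$;
\item $G_{r'}(\rho_0)<0$ whenever $r<r'\le1$;
\item \eqref{double-zero} has no other solution.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $G_r(0)=G_r(\rho_0)=0$, Rolle's theorem gives a zero $\rho_1\in(0,\rho_0)$ of $G_r'$. So $G_r'$ has the three zeros $0<\rho_1<\rho_0$. By Proposition~\ref{prop-three}, its signs on the intervals
\[
(-1/\kappa,0),\qquad(0,\rho_1),\qquad(\rho_1,\rho_0),\qquad(\rho_0,1)
\]
are $-,+,-,+$, in this order. This proves (1). Assertion (2) holds because $L_q$ is strictly increasing on $[0,1]$.

By (1) and (2), $r$ is the largest number in $[0,1]$ for which $G_r\ge0$ on $[-1/\kappa,1]$. So $r$ is the same for all solutions. By (1), $\rho_0$ is then the only zero of $G_r$ in $(0,1)$. This proves (3).
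\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Take $\kappa=2$ and $X=\chi+\overline\chi$. By Propositions~\ref{prop-exist} and~\ref{prop-sharp}(3), the system \eqref{double-zero} has exactly one solution $(r,\rho_0)$. By Lemma~\ref{lem-dictionary}, the system \eqref{sys} has exactly one solution $(x,y)\in(0,1)^2$, and the two are related by \eqref{substitution}.

Propositions~\ref{prop-sharp}(1) and~\ref{prop-segment} give $\|T_rf\|_q\le\|f\|_p$ for all $f$. The same holds for $0\le r'\le r$, because $T_{r'}=T_{r'/r}T_r$ and $T_{r'/r}$ is a contraction on $L^q$. For $r'>r$ the inequality fails at $f_{\rho_0}$, by Proposition~\ref{prop-sharp}(2). Hence
\[
r_{p,q}(\Z_3)=r=\frac{(1+2x)(1-y)}{(1+2y)(1-x)}.
\]
Finally, $G_r(\rho_0)=0$ says that the non-constant function $f_{\rho_0}=1+\frac{1-x}{1+2x}(\chi+\overline\chi)$ is a critical extremizer.
\end{proof}

\section{Biased measures: proofs of Theorems \ref{thm-biased} and \ref{thm-atom}}\label{S-biased}

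\begin{proof}[Proof of Theorem \ref{thm-biased}]
Here $\kappa>1$, and $X$ lives on the two-point space with masses $\lambda$ and $1-\lambda$. Existence and uniqueness of $(x,y)$ follow from Lemma~\ref{lem-dictionary} and Propositions~\ref{prop-exist} and~\ref{prop-sharp}(3). Since $|T_rf|\le T_r|f|$, contractivity need only be tested on non-negative functions, and these are the non-negative multiples of the $f_\rho$ with $-1/\kappa\le\rho\le1$. By parts (1) and (2) of Proposition~\ref{prop-sharp}, $\sigma_{p,q}(\lambda)$ is the number $r$ in \eqref{substitution}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-atom}]
Testing on functions that are constant outside a least atom gives $\sigma_{p,q}(\mu)\le\sigma_{p,q}(\lambda)$. For the converse, put $r=\sigma_{p,q}(\lambda)\in(0,1)$ and $R=[\lambda,1-\lambda]\times[0,1]$. For $(\theta,x)\in R$, let $h$ be the function on a two-point space that equals $1$ on an atom of mass $\theta$ and $x$ on the other atom. Set
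\[
Q(\theta,x)=\log\|T_rh\|_q-\log\|h\|_p.
\]
Every non-empty proper subset of $\Omega$ has mass in $[\lambda,1-\lambda]$. By Lemma~\ref{lem-two}, it therefore suffices to prove $Q\le0$ on $R$.

Suppose that $Q$ has a positive maximum on $R$, attained at $(\theta,x)$. Then $x<1$, and $\theta>\lambda$ by the choice of $r$. Since $1-\theta$ also lies in $[\lambda,1-\lambda]$, every non-zero non-negative function on the space with masses $\theta,1-\theta$ is represented in $R$ up to a scalar. So $h$ is a maximizer on that space in the sense of Lemma~\ref{lem-two}, and $x>0$. Let $A,B,C,\psi$ be as in the proof of that lemma, with $f=h$. The strictly convex function $\psi$ of \eqref{psi} vanishes at $\log x$ and at $0$, so it is negative between them.

Now differentiate $Q$ in $\theta$ with $x$ fixed. Using $\partial_\theta A=(1-r)(1-x)$, we obtain
\begin{align*}
\|T_rh\|_q^q\;\partial_\theta Q
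&=\frac{(r+A)^q-(rx+A)^q}{q}+B(1-x)-C\,\frac{1-x^p}{p}\\
&=\int_x^1\big(r(rz+A)^{q-1}+B-Cz^{p-1}\big)\,dz<0,
\end{align*}
because the integrand has the sign of $\psi(\log z)$. As $\theta>\lambda$, a small decrease of $\theta$ stays in $R$ and increases $Q$. This contradicts maximality.
\end{proof}

\end{document}
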